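# The Optimal Size of a Hashed Hierarchical Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hashing along a class taxonomy shrinks the parameter vector of a multi-class classifier. We determine how far any feature map can shrink it. For every taxonomy, every convex budget on the squared norms of the node weights, and every seminorm on the scores, we give a constant $\kappa$ such that error $\epsilon$ requires $(1+o(1))\kappa/\epsilon^2$ parameters in high input dimension. The lower bound covers all randomized nonlinear maps of input-label pairs, with parameters of unlimited precision. A weighted form of hierarchical feature hashing attains it, including the leading constant. For the largest error in a score difference, the formula holds up to absolute constants once there are polylogarithmically many parameters per node. We also show that flat hashing is optimal in mean square among maps that ignore the taxonomy, and that ignoring it can cost a factor proportional to the number of classes.*

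## 1. Introduction

A linear classifier with $k$ classes and $d$ features stores $kd$ numbers, which is often too many in visual recognition. The classes usually come with a taxonomy. A hierarchical classifier [6] gives each node a weight vector and scores a class by summing along its path. Related classes then share information, but the model grows larger still.

Zhao and Xing [22] proposed *hierarchical feature hashing* to obtain this sharing with few parameters. They hash the input once per node on the path and train one short vector. They argue that its scores approximate those of the hierarchical classifier, and report better accuracy than flat hashing. Three questions remain. How many parameters does a given taxonomy need? Could a different feature map need fewer? How much does the map gain from knowing the taxonomy?

We answer all three for the task of reproducing the scores. The difficulty lies in ruling out nonlinear maps. The errors of a hash are roughly Gaussian, so the largest of $k$ errors is about $\sqrt{2\ln k}$ times a typical one. A map that clipped its own errors would save a factor $\ln k$ in size. We prove that no map can do this while keeping the scores linear in the parameters.

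**Notations.** The taxonomy is a tree whose root has at least two children. It has $k$ leaves, the classes, and $N\ge k$ non-root nodes. The non-root nodes on the path to $y$ form $\mathcal P(y)$, and $A\in\{0,1\}^{k\times N}$ has $A_{yu}=1$ when $u\in\mathcal P(y)$. A classifier is a matrix $W\in\mathbb R^{N\times d}$ with rows $w_u$. Its scores on $x$ are $AWx$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $Z$ for a standard Gaussian vector, and $c,C$ for positive absolute constants. Errors are measured in a nonzero seminorm $\|\cdot\|$ on $\mathbb R^k$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a centered Gaussian $X$, this quantity increases with the covariance in the order $\preceq$. The main examples are

$$\operatorname{spread}(v)=\max_y v_y-\min_y v_y,\qquad \operatorname{sd}(v)^2=\frac1k\sum_y(v_y-\bar v)^2 .$$

### 1.1. Previous Work

**Hashing:** Joint hashing of inputs with labels or tasks goes back to [19, 21]. Norm preservation by hashing is analyzed in [7, 12], and we use the repeated-hash construction of [12]. Shared and separate tables are compared in [4]. These results concern particular linear maps.

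**Lower bounds:** The sharp Johnson–Lindenstrauss constant is known for linear maps [3]. For arbitrary embeddings of finite sets, see [2, 13]. The closest model to ours is the probabilistic dimension of Kamath, Montasser and Srebro [11]. Their spectral method, like the shattering argument of [5], does not detect the maximum over classes. Bit lower bounds include a logarithmic factor for unstructured point sets [10] and the sharp constant for one correlation [9]. Our test inputs are correlated Gaussians, as in [9].

**Structured outputs:** Rawal and Vishwanath [18] bound how many hierarchical contrasts a low-rank space can capture. Optimizing a noise covariance, as we do, is familiar from differential privacy [15]. We know of no earlier result that determines the parameter count of arbitrary joint feature maps for a given taxonomy.

### 1.2. Summary of Contributions

(1) We determine the optimal number of parameters for every taxonomy (Theorem 1). (2) We attain it by weighting the nodes of a hierarchical hash (Theorem 2). (3) We determine the cost of ignoring the taxonomy (Theorem 3). (4) Under separate node budgets, we show that preserving only the predicted label saves at most a factor $O(\ln k)$ (Theorem 4).

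## 2. Weighted Hierarchical Hashing

Let $\mathcal B\subset[0,\infty)^N$ be compact, convex, closed under decreasing coordinates, and contain a strictly positive point. The admissible classifiers are

$$\mathcal W=\{W:(|w_u|^2)_u\in\mathcal B\}.$$

This includes node budgets $|w_u|\le\sigma_u$. It also includes the total budget $\sum_u|w_u|^2\le R^2$, which corresponds to the regularizer in [22].

**Definition 1.** A *scheme of size* $m\ge1$ consists of a random seed $\omega$, features $\Psi_\omega(x,y)\in\mathbb R^m$ and parameters $w_\omega(W)\in\mathbb R^m$, both measurable. Its scores are $\hat s_y=\langle w_\omega(W),\Psi_\omega(x,y)\rangle$. It has *error* $\epsilon$ if

$$\mathbb E_\omega\|\hat s-AWx\|^2\le\epsilon^2\qquad\text{for all }W\in\mathcal W,\ |x|\le1.$$

Let $m(\epsilon)$ be the least size of such a scheme.

Neither map need be linear, continuous or bounded, and the scores may be biased.

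The multi-class hinge and cross-entropy losses change by at most the spread of the score error. So with error $\epsilon$ in spread, on any data distribution, the best risk over $w$ exceeds the best risk over $\mathcal W$ by at most $\epsilon$ on average over the seed.

**Definition 2.** Fix weights $\lambda\in(0,\infty)^N$ and integers $s,B$, and put $m=sB$. For each $j\le s$, give every node-feature pair an independent uniform bucket in $\{1,\dots,B\}$ and an independent sign. Let $S_j:\mathbb R^{N\times d}\to\mathbb R^B$ sum the signed entries in each bucket, and let $S=s^{-1/2}(S_1,\dots,S_s)$. *Weighted hierarchical hashing* is

$$\Psi(x,y)=\sum_{u\in\mathcal P(y)}\lambda_u^{-1/2}\,S(e_ux^\top).$$

Unlike in [22], all levels share the table and each node has its own weight. For $\Lambda\succ0$ define

$$V(\Lambda)=\mathbb E\|A\Lambda^{-1/2}Z\|^2,\qquad V(\lambda)=V(\operatorname{diag}\lambda),\qquad h(\lambda)=\max_{p\in\mathcal B}\langle\lambda,p\rangle .$$

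With $\mathcal G=\{G\succeq0:\operatorname{diag}G\in\mathcal B\}$, our two constants are

$$\kappa=\inf_\lambda h(\lambda)V(\lambda),\qquad \tau=\max_{G\in\mathcal G}\mathbb E\|AG^{1/2}Z\|^2 .$$

Section 4 evaluates $\kappa$ in several cases.

## 3. Analysis

### 3.1. The Optimal Number of Parameters

**Theorem 1.** *Let $M=\kappa/\epsilon^2$ and $d_0=\tau/\epsilon^2$, and assume $d\ge d_0$.*

*(a) For every seminorm, if $M\ge N^8$ then*

$$\left|\frac{m(\epsilon)}M-1\right|\le C\left(\frac{N^8}M\right)^{1/6}+C\sqrt{\frac{d_0}d}.$$

*(b) For the spread, if $M\ge CN\ln^4N$ then $cM\le m(\epsilon)\le7M$.*

Some condition on $d$ is necessary, since $kd$ parameters always suffice. The proof occupies Sections 3.1–3.5. We first show that correlating the noise across nodes cannot improve on diagonal weights.

**Lemma 1.** *There is $G\in\mathcal G$ such that $P=AG^{1/2}$ satisfies*

$$\operatorname{tr}(\Lambda)\,\mathbb E\|P\Lambda^{-1/2}Z\|^2\ge\kappa\qquad\text{for all }\Lambda\succ0.\tag{1}$$

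*Moreover $\tau\le\kappa\le N\tau$.*

**Proof.** First, $V$ is convex. Any two positive definite matrices can be written as $TD_0T^\top$ and $TD_1T^\top$ with $D_0,D_1$ diagonal. On the segment between them,

$$V(TDT^\top)=\mathbb E\|AT^{-\top}\operatorname{diag}(t)Z\|^2,\qquad t_u=D_{uu}^{-1/2}.$$

The right side is convex in $t$ and even in each $t_u$, hence nondecreasing for $t\ge0$. Each $t_u$ is convex in $D$, which proves convexity.

Thus $\mathcal L=\{\Lambda\succ0:V(\Lambda)\le1\}$ is convex. For $\Lambda\in\mathcal L$, semidefinite duality (the dual is strictly feasible) and the minimax theorem give

$$\max_{G\in\mathcal G}\operatorname{tr}(\Lambda G)=\max_{p\in\mathcal B}\ \inf_{\operatorname{diag}\lambda\succeq\Lambda}\langle\lambda,p\rangle=\inf_{\operatorname{diag}\lambda\succeq\Lambda}h(\lambda)\ge\kappa .$$

The last step uses $V(\lambda)\le V(\Lambda)\le1$. By minimax again, one $G\in\mathcal G$ has $\operatorname{tr}(\Lambda G)\ge\kappa$ on all of $\mathcal L$. By scaling, $\operatorname{tr}(\Lambda G)V(\Lambda)\ge\kappa$ for all $\Lambda\succ0$. Substitute $(G+tI)^{-1/2}\Lambda(G+tI)^{-1/2}$ for $\Lambda$ and let $t\downarrow0$ to get (1).

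Taking $\Lambda=I$ gives $\kappa\le N\tau$. Every $G\in\mathcal G$ has $\operatorname{tr}(\operatorname{diag}(\lambda)G)\le h(\lambda)$, so $G\preceq h(\lambda)\operatorname{diag}(\lambda)^{-1}$. This gives $\tau\le\kappa$. $\square$

In both parts of Theorem 1 we therefore have $d\ge d_0\ge M/N\ge\ln N$.

### 3.2. Error of Weighted Hashing

**Theorem 2.** *If $s\ge N^2\sqrt m$, weighted hierarchical hashing admits parameters with*

$$\mathbb E\|\hat s-AWx\|^2\le\frac{h(\lambda)V(\lambda)}m\left(1+\frac{CNm^{1/4}}{\sqrt s}\right)\qquad(W\in\mathcal W,\ |x|\le1).$$

**Proof.** Put $a=\operatorname{diag}(\lambda)^{1/2}W$, so $|a|^2\le h(\lambda)$. We may assume $a\ne0$. Set

$$\hat a=a/|a|,\qquad q=|S\hat a|^2,\qquad w=(2-q)Sa .$$

Write $e_ux^\top=b_u\hat a+v_u$ with $v_u\perp\hat a$, and let $\zeta_u=\langle S\hat a,Sv_u\rangle$. Then $|b|\le1$, $|\sum_u\theta_uv_u|\le|\theta|$ for all $\theta$, and

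$$\hat s-AWx=|a|\,A\operatorname{diag}(\lambda)^{-1/2}\big(\zeta+(1-q)\zeta-(1-q)^2b\big).\tag{2}$$

The seminorm $p(v)=\|A\operatorname{diag}(\lambda)^{-1/2}v\|/\sqrt{V(\lambda)}$ has $\mathbb Ep(Z)^2=1$. Jensen's inequality then gives $p(v)\le|v|$.

For $|v|\le1$ let $X=\langle S_1\hat a,S_1v\rangle-\langle\hat a,v\rangle$. Expanding gives $\mathbb EX=0$ and $\mathbb EX^2\le(|v|^2+\langle\hat a,v\rangle^2)/B$. Given the buckets, $X$ is quadratic in the signs with variance at most $2Y$, where $Y$ sums $\hat a_i^2v_l^2$ over colliding pairs $i\ne l$. Since $Y\le1$ and $\mathbb EY\le1/B$, Bonami's inequality gives $\mathbb EX^4\le324/B$.

Average over the $s$ copies. We get $\operatorname{Cov}(\sqrt m\,\zeta)\preceq I$, and the fourth moments of $1-q$ and $\zeta_u$ are $O(m^{-2})$. So the last two terms in the bracket of (2) have Euclidean $L^2$ norm $O(\sqrt N/m)$.

Also $\sqrt m\,\zeta=\sum_{j\le s}H_j$ with independent centered $H_j$ satisfying

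$$\mathbb E|H_j|^2\le N/s,\qquad \mathbb E|H_j|^4\le CN^2m/s^3 .$$

Gaussians with the same covariances obey the same bounds. Let $\alpha=N^2\sqrt m/s\le1$, $\eta=\alpha^{1/4}$, and $f(v)=\mathbb Ep(v+\eta Z)^2\ge p(v)^2$. Put one derivative on $p^2$ and two on the Gaussian density. This bounds the third derivatives of $f$ in unit directions by $3\eta^{-2}(|v|+1)$.

Replacing the $H_j$ by Gaussians one at a time therefore changes $\mathbb Ef$ by at most

$$C\eta^{-2}\big(N^2\sqrt m/s+N^2m/s^2\big)\le C\alpha/\eta^2 .$$

Hence $\mathbb Ep(\sqrt m\,\zeta)^2\le1+\eta^2+C\alpha/\eta^2\le1+C\sqrt\alpha$. Since $\sqrt{N/m}\le\alpha$, the theorem follows from (2). $\square$

Taking $s=m$ and a nearly optimal $\lambda$ proves the upper bound in Theorem 1(a). Any $s\gg N^2\sqrt m$ gives the same leading constant, so the hash can be sparse.

For part (b), replace $S$ by a matrix of independent $\mathcal N(0,1/m)$ entries and take $w=Sa$. The bracket in (2) becomes $\zeta+(q-1)b$. Given $S\hat a$, the vector $\zeta$ is centered Gaussian with covariance $\preceq qI/m$, and $\operatorname{Var}q=2/m$. The squared error is at most $(1+\sqrt2)^2h(\lambda)V(\lambda)/m$, so $m(\epsilon)\le7M$.

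### 3.3. Random Classifiers and Correlated Inputs

Fix any scheme of size $m$ and error $\epsilon$. Fix $G\in\mathcal G$, put $P=AG^{1/2}$, and assume $d\ge d_0\ge\ln N$. We identify score vectors that differ by an element of the kernel of $\|\cdot\|$. By John's theorem there is a Hilbert norm with $\|v\|\le|v|_H\le\sqrt k\,\|v\|$.

Let $\gamma(W)=\inf\{t>0:W/t\in\mathcal W\}$. Replace the parameters by $\gamma(W)w(W/\gamma(W))$ and the features by $|x|\Psi(x/|x|,y)$, with value zero at zero. The scheme now has error $\epsilon\gamma(W)|x|$ at every $(W,x)$.

Let $\xi\in\mathbb R^{N\times d}$ and $g\in\mathbb R^d$ be independent standard Gaussians. Write $F(\xi,g)$ for the scheme's scores at

$$W=G^{1/2}\xi/\sqrt d,\qquad x=g/\sqrt d .$$

For $z\in\mathbb R^N$ with $|z|\le1$, put $g_z=\xi^\top z+\sqrt{1-|z|^2}\,g$. This is again a standard Gaussian vector.

**Lemma 2.** *For all $|z|\le1$, averaging over $\omega,\xi,g$,*

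$$\|F(\xi,g_z)-Pz\|_{L^2}\le\epsilon':=\epsilon\big(1+C\sqrt{d_0/d}\big).$$

**Proof.** The quantity $\gamma(W)^2$ is at most a maximum of $N$ variables distributed as $\chi^2_d/d$. Chi-squared tail bounds and Cauchy–Schwarz give $\mathbb E\gamma(W)^2|g_z|^2/d\le1+C\sqrt{\ln N/d}$. This controls the distance from $F$ to the true scores $P\xi g_z/d$.

Write $\xi=zg_z^\top+\xi'$, where $\xi'$ is independent of $g_z$ and has covariance $\preceq I$. Then

$$P\xi g_z/d-Pz=(|g_z|^2/d-1)Pz+P\xi'g_z/d .$$

Since $\|Pz\|\le\|PZ\|_{L^2}\le\sqrt\tau$, this has $L^2$ norm at most $3\sqrt{\tau/d}$. $\square$

Next we show that the linear part of $F$ must have the correct slope. For a fixed seed define

$$J(\xi)=\mathbb E_g[F(\xi,g)g^\top],\qquad K=\mathbb E_\xi[J(\xi)\xi^\top],$$

$$\epsilon_0=\|F(\xi,g)\|_{L^2},\qquad\delta^2=\sum_u\|(K-P)e_u\|^2 .$$

Lemma 2 gives $\mathbb E_\omega\epsilon_0^2\le\epsilon'^2$, so these are defined for almost every seed.

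**Lemma 3.** $(\mathbb E_\omega\delta^2)^{1/2}\le6\sqrt N\,m^{1/4}\epsilon'$.

**Proof.** Fix the seed and a linear functional $\theta$ of dual norm at most one. The kernel $\theta(F)$ has rank at most $m$ and $L^2$ norm at most $\epsilon_0$. Its singular value decomposition $\sum_is_i\phi_i(\xi)\psi_i(g)$ therefore has $\sum_is_i\le\sqrt m\,\epsilon_0$.

Let $z=\rho e_u$ with $\rho=m^{-1/4}/2$. The law of $(\xi,g_z)$ has a density, so the decomposition also holds under it. Mehler's formula gives

$$\big|\mathbb E\phi_i(\xi)\psi_i(g_z)-\mathbb E\phi_i(\xi)\psi_i(g)\,(1+\rho\langle\xi_u,g\rangle)\big|\le\rho^2 .$$

Sum over $i$ and maximize over $\theta$:

$$\|\mathbb EF(\xi,g_z)-\mathbb EF(\xi,g)-\rho Ke_u\|\le\rho^2\sqrt m\,\epsilon_0 .$$

With $\epsilon_u=\|F(\xi,g_z)-Pz\|_{L^2}$ for this seed, we get $\|(K-P)e_u\|\le3m^{1/4}(\epsilon_0+\epsilon_u)$. Now apply Lemma 2. $\square$

### 3.4. Nonlinear Maps Cannot Reduce the Noise

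In a norm such as the spread, a function can be much smaller than its linear part. The following lemma excludes this for low-rank functions, along directions that vary enough with $\xi$.

**Lemma 4.** *Let $F_\xi=F(\xi,\cdot)$ lie in a fixed subspace of dimension at most $m$ of the Hilbert-valued $L^2$ functions of $g$. Let $O(\xi)\in\mathbb R^{N\times d}$ have orthonormal rows, and let $\Omega$ be a set of values of $\xi$. For $\xi\in\Omega$, let $R_\xi$ be the part of Hermite degree at least two of*

$$z\mapsto\mathbb E_g[F(\xi,g)\mid O(\xi)g=z],$$

*and let $R_\xi=0$ otherwise. With $\xi'$ an independent copy of $\xi$, put*

$$\beta=\mathbb E\big[\mathbf 1_\Omega(\xi)\mathbf 1_\Omega(\xi')\,\|O(\xi)O(\xi')^\top\|_{op}^4\big].$$

*Then $\mathbb E_\xi|R_\xi|_{L^2(H)}\le(m\beta)^{1/4}(\mathbb E|F|_H^2)^{1/2}$.*

**Proof.** Let $t_\xi(g)$ be $R_\xi(O(\xi)g)$ normalized to unit length, or zero if $R_\xi=0$. Let $Q$ project onto the fixed subspace. Then

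$$|R_\xi|=\langle F_\xi,t_\xi\rangle\le|F_\xi|\,|Qt_\xi| .$$

For $\Gamma=\mathbb E\,t_\xi\otimes t_\xi$,

$$\mathbb E|Qt_\xi|^2=\operatorname{tr}(Q\Gamma)\le\sqrt m\,\|\Gamma\|_{HS}=\sqrt m\,\big(\mathbb E\langle t_\xi,t_{\xi'}\rangle^2\big)^{1/2}.$$

For fixed $\xi,\xi'$, the standard Gaussian vectors $O(\xi)g$ and $O(\xi')g$ have cross-covariance $T=O(\xi)O(\xi')^\top$. Their Hermite components of different degrees are orthogonal, and those of degree $j$ have correlation at most $\|T\|_{op}^j$. Hence $|\langle t_\xi,t_{\xi'}\rangle|\le\|T\|_{op}^2$. Cauchy–Schwarz finishes the proof. $\square$

**Proof of the lower bound in Theorem 1(a).** Take $G$ from Lemma 1 and assume $m\le M$. Set $\eta=(N^8/M)^{1/6}$ and $n=\lceil\eta M/N\rceil$. Both $n$ and $N$ are at most $d$. Fix the seed.

*Step 1: the directions used by the parameters.* Let $\mathcal S$ be the space of square-integrable linear combinations of the $m$ parameters, viewed as functions of $\xi$. In $\mathbb R^{N\times d}$, let $\Pi$ be the orthogonal projection onto the span of the matrices $\mathbb E[\phi(\xi)\xi]$ for $\phi\in\mathcal S$, together with all matrices supported on the first $n$ columns. Put

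$$\Lambda=\mathbb E(\Pi\xi)(\Pi\xi)^\top,\qquad U=\Lambda^{-1/2}\,\Pi\xi .$$

Then $\operatorname{tr}\Lambda=\operatorname{rank}\Pi\le m+Nn$. Also $\Lambda\succeq nI$, because $\theta^\top\Lambda\theta=\sum_i|\Pi(\theta e_i^\top)|^2$. The entries of $J$ lie in $\mathcal S$, so they are uncorrelated with $\xi-\Pi\xi$. Therefore

$$\mathbb E[JU^\top]=K\Lambda^{-1/2}.\tag{3}$$

*Step 2: the rows of $U$ are nearly orthonormal.* We have $\mathbb EUU^\top=I$, and each row $U_i$ is a linear function of $\xi$ with operator norm at most $n^{-1/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\langle U_i,U_j\rangle\le4/n$. So $\Delta=\|UU^\top-I\|_{op}$ satisfies $\mathbb E\Delta^2\le4N^2/n$.

On $\Omega=\{\Delta\le1/2\}$ put $O=(UU^\top)^{-1/2}U$. Elsewhere let $O$ be any fixed matrix with orthonormal rows. Comparing singular values shows

$$\|U-\mathbf 1_\Omega O\|_{op}\le3\Delta.\tag{4}$$

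For an independent copy $U'$, conditioning on $U'$ gives $\mathbb E\langle U_i,U'_j\rangle^4\le9/n^2$. When both copies lie in $\Omega$, we have $\|OO'^\top\|_{op}\le2|UU'^\top|$. Hence $\beta\le144N^4/n^2$.

*Step 3: extracting Gaussian noise.* The vector $Z=O(\xi)g$ is standard Gaussian and independent of $\xi$. With $K_1=\mathbb E[\mathbf 1_\Omega JO^\top]$ and a constant vector $\mu$,

$$\mathbb E[\mathbf 1_\Omega F\mid Z]=\mu+K_1Z+\mathbb E_\xi R_\xi(Z).$$

The left side has $L^2$ norm at most $\epsilon_0$, by Jensen's inequality. By symmetry, $\|K_1Z\|_{L^2}\le\|\mu+K_1Z\|_{L^2}$. Since $\mathbb E|F|_H^2\le N\epsilon_0^2$, Lemma 4 gives

$$\|K_1Z\|_{L^2}\le\epsilon_0\big(1+4N^{3/2}m^{1/4}/\sqrt n\big).$$

Bessel's inequality bounds the mean squared Hilbert–Schmidt norm of $J$, as a map into $H$, by $N\epsilon_0^2$. Thus (3) and (4) give

$$\|(K\Lambda^{-1/2}-K_1)Z\|_{L^2}\le6N^{3/2}\epsilon_0/\sqrt n .$$

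Finally, $\Lambda\succeq nI$ and $\|(P-K)Z\|\le\delta|Z|$ give $\|(P-K)\Lambda^{-1/2}Z\|_{L^2}\le\delta\sqrt{N/n}$.

Add the three estimates and apply (1). Then average over the seed, using Lemma 3:

$$\sqrt{\frac\kappa{m+Nn}}\le\epsilon'\left(1+\frac{16N^{3/2}m^{1/4}}{\sqrt n}\right)\le\epsilon'(1+16\eta).$$

Since $Nn\le2\eta M$, we obtain $m\ge M\big(1-C\eta-C\sqrt{d_0/d}\big)$. $\square$

### 3.5. Few Parameters per Node

For part (b) we show that a small correlation translates the scores while revealing little information. Talagrand's growth theorem then bounds the noise from below. Our use of Bernstein's inequality follows an idea of Pisier [17]. Pathak and Zhivotovskiy [16] prove a majorizing measure lower bound for exact translates with quadratic relative entropy. Our translates are approximate, so we check the growth condition directly.

We use two published facts.

**Entropy and drift** (Föllmer; see [14]). For a Brownian motion $B_t$ and an adapted drift $v_t$, the relative entropy of $B_1+\int_0^1v_t\,dt$ from the standard Gaussian is at most $\frac12\mathbb E\int_0^1|v_t|^2dt$. Every law of finite relative entropy has such a representation with equality.

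**Growth theorem** [20, Chapter 2]. Let $T\subset\mathbb R^N$ be finite, and let $\Phi\ge0$ be nondecreasing on its nonempty subsets. Suppose

$$\Phi\Big(\bigcup_{i\le L}H_i\Big)\ge c\,a\sqrt{\ln L}+\min_i\Phi(H_i)\tag{5}$$

whenever $t_1,\dots,t_L\in T$ are at mutual distance at least $a$, and each nonempty $H_i\subset T$ lies within $a/16$ of $t_i$. Then $\gamma_2(T)\le C(\Phi(T)+\operatorname{diam}T)$. The same bound, with another constant, holds for the $L^2$ norm of the spread of $(\langle t,Z\rangle)_{t\in T}$.

**Proof of the lower bound in Theorem 1(b).** Take $G$ from Lemma 1 and assume $m\le M$.

*Step 1: limiting the information in the parameters.* Write $\Psi(g)w$ for the scores of $w$ at $g/\sqrt d$. For a fixed seed let $\nu(w)=\|\Psi(g)w\|_{L^2}$. Restrict to the subspace where $\nu$ is finite and quotient by its kernel. This gives a normed space of dimension at most $m$. It contains $w(W)$ almost surely, and $\mathbb E\nu(w(W))^2\le\epsilon'^2$.

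Let $\tilde w=w(W)+v$, where $v$ is independent noise with density proportional to $e^{-m\nu(v)/\epsilon'}$. Then $\nu(v)$ has a gamma law, so $\mathbb E\nu(v)^2\le2\epsilon'^2$. Translating the noise by $w$ changes its log-density by at most $m\nu(w)/\epsilon'$. Hence, in nats,

$$I(\xi;\omega,\tilde w)\le m,\qquad\|\Psi(g_z)\tilde w-Pz\|_{L^2}\le3\epsilon' .$$

Represent the conditional law of $\xi$ given $(\omega,\tilde w)$ with its optimal drift $v_t\in\mathbb R^{N\times d}$. Put $\Lambda_0=\mathbb E\int_0^1v_tv_t^\top dt$, so $\operatorname{tr}\Lambda_0\le2m$. Conditionally, $g_z$ is the endpoint of a Brownian motion with drift $v_t^\top z$. Therefore

$$\mathrm{KL}\big((\omega,\tilde w,g_z)\,\|\,(\omega,\tilde w,g)\big)\le\tfrac12z^\top\Lambda_0z.\tag{6}$$

*Step 2: approximate translation.* Let $D=\lceil\log_2(m\sqrt k)\rceil$. Expand $g\mapsto\Psi(g)\tilde w$ in Hermite polynomials, multiply degree $j$ by $2^{-j}$, and discard degrees above $D$. Call the resulting polynomial $X(g)$. We claim

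$$\mathbb E\|X(g_z)-Pz/2\|\le6\epsilon'\qquad(|z|\le1).\tag{7}$$

Before truncation, the value at $g_z$ is a conditional average of scores at correlation $z/2$. By Jensen's inequality, its error is at most $3\epsilon'$. To bound the discarded part, expand $\tilde w$ in an Auerbach basis for $\nu$. Each coefficient is at most $\nu(\tilde w)$ in absolute value, and each basis vector contributes a tail of $L^2$ norm at most $\sqrt k\,2^{-D}$. By Cauchy–Schwarz, the total has mean norm at most $3\epsilon'm\sqrt k\,2^{-D}\le3\epsilon'$. This proves (7).

For a unit vector $e$, consider

$$Y(\alpha)=X(\cos\alpha\;g+\sin\alpha\;\xi^\top e)-\tfrac12\sin\alpha\;Pe .$$

This is a trigonometric polynomial of degree at most $D$ with values in $L^1(\|\cdot\|)$. By (7), its norm is at most $6\epsilon'$ for every real $\alpha$. Bernstein's inequality, applied to each dual functional, makes it $6D\epsilon'$-Lipschitz. Taking $\alpha=\arcsin|z|$ gives

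$$\mathbb E\|X(g_z)-X(g)-Pz/2\|\le10D\epsilon'|z| .$$

Put $n=D^2\ln^2k$, $\Lambda=\Lambda_0+nI$ and $t_y=\frac12\Lambda^{-1/2}P^\top e_y$. For $|\theta|^2\le\frac14\ln k$, the vector $z=\Lambda^{-1/2}\theta$ has $|z|\le1$. Write $X^\theta=X(g_z)$. By (6) and the last display,

$$\mathrm{KL}(X^\theta\|X^0)\le\tfrac12|\theta|^2,\qquad\mathbb E\big\|X^\theta-X^0-(\langle t_y,\theta\rangle)_y\big\|\le\frac{10\epsilon'|\theta|}{\ln k}.\tag{8}$$

*Step 3: growth.* Let $T=\{t_y\}$, keeping one class for each distinct point. Define

$$\Phi(H)=\mathbb E\Big[\max_{y\in H}X^0_y-\min_yX^0_y\Big]+\frac{10\epsilon'\ln|H|}{\ln k}\ \le16\epsilon' .$$

It suffices to verify (5) when the centers lie in a ball of radius $2a$. Indeed, let $L_j$ be the largest size of a $2^ja$-separated subfamily lying in a ball of radius $2^{j+1}a$. Successive maximal nets show $L\le\prod_{j\ge0}L_j$. So some $j$ has $4^j\ln L_j\ge\frac12\ln L$, and we pass to that subfamily.

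Translate the ball to the origin, which does not affect spreads, and assume $L\ge2$. Let $b=\sqrt{\ln L}/(4a)$ and $\theta_i=bt_i$. Guess $i$ from $X^{\theta_i}$ by maximizing

$$\max_{y\in H_j}X_y^{\theta_i}-b|t_j|^2/2$$

over $j$. Each relative entropy in (8) is at most $\frac18\ln L$. The binary relative entropy $\mathrm{kl}(3/4,1/L)$ is at least $\frac16\ln L$. By Fano's inequality [8], the guess fails with probability at least $1/4$ for some $i$.

Let $M_j=\max_{y\in H_j}X^0_y$. Under exact translation, the value of $i$ exceeds that of any $j\ne i$ by at least

$$M_i-M_j+\tfrac b2|t_i-t_j|^2-\tfrac b4a^2\ \ge\ M_i-M_j+\tfrac b4a^2 .$$

Markov's inequality and (8) therefore give

$$\mathbb E\big[\max_jM_j-M_i\big]+\frac{10\epsilon'|\theta_i|}{\ln k}\ge\frac{ba^2}{16}=\frac{a\sqrt{\ln L}}{64}.\tag{9}$$

Fano's inequality bounds the failure probability averaged over $i$, so (9) also holds on average over $i$. The $H_i$ are disjoint, so $\ln|\bigcup H_i|$ is at least $\ln L$ plus the average of $\ln|H_i|$. Since $|\theta_i|\le\ln L$, we conclude that $\Phi(\bigcup H_i)$ exceeds the average of the $\Phi(H_i)$ by $a\sqrt{\ln L}/64$. This proves (5).

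The case $L=2$ gives $\operatorname{diam}T\le C\epsilon'$. The growth theorem and (1) now yield

$$\sqrt{\frac\kappa{2m+Nn}}\le\|P\Lambda^{-1/2}Z\|_{L^2}\le C\epsilon .$$

Thus $2m+Nn\ge cM$. Since $Nn\le CN\ln^2M\ln^2N$, a large enough constant in the hypothesis makes $Nn\le cM/2$. $\square$

### 3.6. Comparison with Flat Hashing

Call a scheme *taxonomy-blind* if its features serve every assignment of classes to leaves. That is, for each permutation matrix $\pi$ and each $W\in\mathcal W$, parameters $w_\omega(\pi,W)$ reproduce $\pi AWx$ with error $\epsilon$. The features may use the shape of the tree, and the parameters may use everything.

**Theorem 3.** *Use the seminorm $\operatorname{sd}$, and put $M'=(k-1)\tau/\epsilon^2$. If $M'/N^4\to\infty$ and $d/d_0\to\infty$, the least size of a taxonomy-blind scheme is $(1+o(1))M'$. Flat hashing attains it.*

**Proof.** Subtract the mean from the rows of $\pi AW$. Their total squared norm is then at most $k\tau$. Apply Theorem 2 to the one-level tree with this total budget and $\lambda\equiv1$. Here $hV=(k-1)\tau$, which gives the upper bound.

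For the lower bound, center all score vectors and choose $G$ attaining $\tau$, so $|P|^2=k\tau$. Let $\pi$ be uniform, and apply Section 3.3 for each $\pi$.

For a fixed seed, all matrices $J(\pi,\xi)$ lie in one subspace of dimension at most $m$, because the features do not depend on $\pi$. The random matrix $\pi P\xi$ has covariance $\preceq\frac{k\tau}{k-1}I$. Indeed, $\mathbb E\,\pi PP^\top\pi^\top$ is permutation invariant, kills constant vectors, and has trace $k\tau$. Projecting onto the subspace and using $\mathbb E|J|^2\le k\epsilon'^2$ gives

$$\mathbb E\langle K,\pi P\rangle=\mathbb E\langle J,\pi P\xi\rangle\le\sqrt k\,\epsilon'\sqrt{\frac{mk\tau}{k-1}} .$$

By Lemma 3, the left side is at least $k\tau-6k\sqrt{\tau N}\,m^{1/4}\epsilon'$. Hence $\sqrt{M'}\le(\epsilon'/\epsilon)(\sqrt m+6Nm^{1/4})$, as required. $\square$

### 3.7. Preserving Only the Label

Consider node budgets $\sigma_u>0$, with $\sigma_{\rm root}=0$. Define, from the leaves upward,

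$$r_u=\sigma_u+\Big(\sum_{v\text{ child of }u}r_v^2\Big)^{1/2},\qquad r=r_{\rm root}.$$

A scheme *preserves labels* if, whenever a class wins by margin at least $\epsilon$, it is the scheme's unique top class with probability at least $3/4$.

**Theorem 4.** *If $\sigma_y\ge5\epsilon$ for every leaf and $d\ge r^2/\epsilon^2$, the least size of a scheme that preserves labels lies between $r^2/(320\epsilon^2)$ and $Cr^2\ln k/\epsilon^2$.*

**Proof.** Send a unit flow $\mu$ from the root, splitting it among children in proportion to $r_v^2$. Put $\ell_u=\sigma_u/(r\sqrt{\mu_u})$. For a child $v$ of $u$ we have $r_v/\sqrt{\mu_v}=(r_u-\sigma_u)/\sqrt{\mu_u}$. So the $\ell_u$ sum to one on every path, and

$$\sum_u\sigma_u^2/\ell_u=r^2\sum_u\mu_u\ell_u=r^2 .$$

With $\lambda_u=1/\ell_u$, the weighted classifier has norm at most $r$ and the unhashed features have norm at most one. The Johnson–Lindenstrauss bound for signs [1], with a union bound over classes, gives the upper bound.

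For the lower bound, assign $\lfloor\mu_yr^2/(6\epsilon^2)\rfloor$ input coordinates to each leaf $y$. Since $\mu_yr^2\ge\sigma_y^2\ge25\epsilon^2$, their total number $n$ is at least $r^2/(8\epsilon^2)$. For a coordinate $i$ assigned to $y$, choose a random sign $\chi_i$ and set $W_{ui}=\sqrt3\,\epsilon\chi_i\ell_u$ for $u\in\mathcal P(y)$. Give each leaf one further private coordinate, with weight $2\sqrt3\,\epsilon$. All other entries are zero. Each of the two parts uses at most half of $\sigma_u^2$, so $W\in\mathcal W$.

Choose $y'$ below a different child of the root than $y$. Let $x_i$ equal $1/\sqrt3$ on coordinate $i$ and on the private coordinates of $y$ and $y'$. The scores of $y$ and $y'$ are $(2+\chi_i)\epsilon$ and $2\epsilon$, and all others are at most $\epsilon$.

Thus the test $\langle w,\Psi(x_i,y)-\Psi(x_i,y')\rangle>0$ recovers $\chi_i$ with probability at least $3/4$. By Fano's inequality, the $n$ tests have entropy above $0.18n$ bits given the seed. If $m<n/40$, Sauer's lemma allows at most $2^{0.17n}$ patterns, a contradiction. $\square$

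## 4. Examples

### 4.1. Node Budgets

Let $f_u$ be the fraction of classes below $u$. For $\operatorname{sd}$ we have $V(\lambda)=\sum_uf_u(1-f_u)/\lambda_u$. Cauchy–Schwarz gives

$$\kappa=\Big(\sum_u\sigma_u\sqrt{f_u(1-f_u)}\Big)^2,\qquad\lambda_u\propto\frac{\sqrt{f_u(1-f_u)}}{\sigma_u}.$$

For the spread and a flat classifier with equal budgets $\sigma$, symmetry and convexity make equal weights optimal. Then $\kappa=(8+o(1))\sigma^2k\ln k$ as $k\to\infty$. The factor $\ln k$ from the usual union bound is therefore necessary for every feature map.

### 4.2. A Total Budget

For $\sum_u|w_u|^2\le R^2$ we have $h(\lambda)=R^2\max_u\lambda_u$. Equal weights are optimal, and $\kappa=R^2\,\mathbb E\|AZ\|^2$.

For the spread, $\kappa/R^2$ is the mean squared range of a Gaussian branching random walk over the leaves. For $\operatorname{sd}$, it is half the mean tree distance between two independent uniform classes.

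### 4.3. The Value of a Taxonomy

Take two superclasses with budget $1$, each containing $k/2$ leaves with budget $k^{-1/2}$. For $\operatorname{sd}$, Section 4.1 gives $\kappa\le4$. Opposite weights at the two superclasses give $\tau\ge1$.

So $(4+o(1))/\epsilon^2$ parameters suffice with the taxonomy, while every taxonomy-blind map needs $(1-o(1))(k-1)/\epsilon^2$. Since $\tau\le\kappa$, no taxonomy gives an asymptotic ratio above $k-1$.

## 5. Conclusions and Discussions

With suitable node weights, hashing along the taxonomy reproduces a hierarchical classifier's scores with asymptotically the fewest parameters of any feature map. Its advantage over maps that ignore the taxonomy can grow linearly with the number of classes.

Three questions remain open. We prove the sharp constant only for $M\gg N^8$; for fewer parameters we obtain absolute constants for the spread, using a dense Gaussian map for the upper bound. When only labels must be preserved, our bounds differ by a factor $\ln k$. We also do not know whether the separation in Theorem 3 persists for labels alone.
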